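\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{clm}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{cmt}[thm]{Comment}

\newcommand{\PQE}{\mathsf{PQE}}
\newcommand{\WUR}{\mathsf{WUR}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\renewcommand{\phi}{\varphi}

\title{Domain-Size Exponents for the Reliability\\ of Conjunctive Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{reliability} of a Boolean query is the probability that it holds on a tuple-independent database. Known dichotomies tell us which queries are \#P-hard, but not how much time these queries need. On a domain of $n$ constants, exhaustive search takes time $2^{O(n^r)}$, where $r$ is the arity.

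We determine the optimal exponent of $n$ for every conjunctive query without self-joins, assuming the counting Exponential Time Hypothesis. It is an integer $w$, given by a formula on disjoint paths between atoms. Reliability can be computed in time $2^{O(n^w)}$, and it requires time $2^{\Omega(n)}$ if $w=1$ and $2^{\Omega(n^w/\log n)}$ if $w\geq2$. The lower bounds already hold for \emph{uniform} reliability, that is, for counting the subinstances that satisfy the query.

For arbitrary unions of conjunctive queries, with probabilities given in the input, we prove a trichotomy under the same hypothesis: reliability takes polynomial time, or takes time $2^{\Theta(n)}$, or requires time $2^{\Omega(n^2/\log n)}$.
\end{abstract}

\section{Introduction}

A \emph{tuple-independent database} attaches a probability to each of its facts and retains the facts independently. The \emph{reliability} of a Boolean query is the probability that the retained facts satisfy it~\cite{GGH}. For a fixed query, the complexity of this problem is described by dichotomies. Dalvi and Suciu proved that a Conjunctive Query (CQ) without self-joins is tractable if it is \emph{hierarchical} and \#P-hard if it is not~\cite{DS07}, and they later classified all Unions of CQs (UCQs)~\cite{DS12}. Amarilli and Kimelfeld~\cite{AK} showed that non-hierarchical CQs without self-joins remain hard for \emph{uniform reliability}, where all probabilities are $\frac12$, and more generally when each relation has a fixed probability in $(0,1)$.

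These results put all intractable queries in a single class, although we cannot evaluate them equally fast. Consider the following queries, on a domain of $n$ constants:
\[
Q_1:\ R(x),S(x,y),T(y) \qquad\qquad Q_\triangle:\ R(x,y),S(y,z),T(z,x).
\]
In both cases there can be $2^{\Theta(n^2)}$ possible worlds. For $Q_1$, it suffices to enumerate the $2^n$ choices of $R$-facts, because what remains is a product over the values of $y$. For $Q_\triangle$, no such shortcut is apparent, and \#P-hardness does not say whether one exists. Sums over sets of edges do sometimes have unexpected shortcuts: the all-terminal reliability of a network, and indeed its whole Tutte polynomial, can be computed in time $2^{O(n)}$~\cite{BHKK}.

In this paper, we settle this question for all CQs without self-joins, under the counting Exponential Time Hypothesis (\#ETH). We define an integer $w$, the \emph{reliability width} of the query. It is $0$ for the hierarchical queries, $1$ for $Q_1$, and $2$ for $Q_\triangle$, and it takes every nonnegative integer value. We give an algorithm that runs in time $2^{O(n^w)}$ for arbitrary probabilities. We then show that the exponent $n^w$ is optimal up to a factor $\log n$, already for uniform reliability (Theorem~\ref{thm:main}). The classification covers every fixed assignment of probabilities to relations, including deterministic relations. One consequence is that, under \#ETH, counting the triangle-free subgraphs of an $n$-vertex graph requires time $2^{\Omega(n^2/\log n)}$.

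The lower bound has to store about $n^w$ Boolean variables on $n$ constants. So it cannot give each variable or constraint its own gadget on fresh constants, which is how uniform probabilities are handled in~\cite{AK}. Our gadgets overlap heavily, and most of the work is to show that the overlaps create no unintended matches.

We also study self-joins. For every UCQ, with probabilities given in the input, we show under \#ETH that reliability takes polynomial time, or takes time $2^{\Theta(n)}$, or requires time $2^{\Omega(n^2/\log n)}$ (Theorem~\ref{thm:ucq}). Thus no UCQ has complexity $2^{\Theta(\sqrt n)}$, $2^{\Theta(n\log n)}$ or $2^{\Theta(n^{3/2})}$. We do not determine the exponents within the third class.

\paragraph*{Related work.}
The closest works are the dichotomies above and their extensions to restricted probabilities by Kenig and Suciu~\cite{KS} and Amarilli~\cite{Ama}. All of them separate polynomial time from \#P-hardness. For $Q_1$ with deterministic facts, a $2^{\Omega(n)}$ bound follows from the work of Brand, Dell and Roth~\cite{BDR} on bipartite independent sets. Beame, Li, Roy and Suciu~\cite{BLRS} proved exponential lower bounds on restricted circuits for a specific family of UCQs. The domain size is also the parameter of \emph{symmetric} model counting~\cite{BVGS}, but there the instance is always complete. Outside databases, bounds that are superexponential in the number of vertices are known for subgraph isomorphism~\cite{CFG} and rainbow coloring~\cite{KLS}, among others. We know of no earlier classification of query reliability by its exponent in the domain size.

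Our proofs use several known tools. The lower bound of Theorem~\ref{thm:main} relies on Bene\v{s} networks~\cite{Ben} and on Curticapean's block interpolation~\cite{Cur}. For Theorem~\ref{thm:ucq}, we follow~\cite{DS12} in alternating M\"obius inversion with the elimination of a variable, and in deriving a nonzero determinant from a polynomial that does not factor. We phrase this in an algebra of gadgets in the style of Freedman, Lov\'asz and Schrijver~\cite{FLS}, which here is a M\"obius algebra~\cite{Sol}. Removing cut vertices by coloring the domain goes back to Feder and Vardi~\cite{FV}. Our counting version of this step uses $p$-group actions, as is common in modular counting~\cite{FJ}.

\paragraph*{Organization.}
Section~\ref{sec:prelim} gives preliminaries, and Section~\ref{sec:result} defines the width and states the results. The algorithm is in Section~\ref{sec:upper}, and the lower bound in Sections~\ref{sec:reduction}--\ref{sec:interp}. We treat self-joins in Section~\ref{sec:ucq} and conclude in Section~\ref{sec:conc}.

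\section{Preliminaries}\label{sec:prelim}

\paragraph*{Databases and queries.}
An \emph{instance} is a finite set of facts over a fixed schema, and $n$ always denotes the number of its constants, also called \emph{elements}. A \emph{CQ} is an existentially quantified conjunction of atoms, and a \emph{UCQ} is a disjunction of CQs. A CQ is \emph{self-join-free} if no relation symbol is repeated. It is \emph{hierarchical} if, for any two variables, the sets of atoms containing them are nested or disjoint. In the \emph{primal graph} of a CQ (or instance), two variables (or elements) are adjacent when they occur in a common atom (or fact).

In a self-join-free CQ, we can ignore the facts that disagree with the constants or repeated variables of their atom. We therefore view a fact for the atom $A$ as a valuation of the variables of $A$. A \emph{match} is a valuation of all variables whose restriction to each atom is a fact. In set operations, an atom stands for its set of variables.

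\paragraph*{Reliability problems.}
The problem $\PQE(Q)$ asks for the probability that $Q$ holds in a random \emph{world} of an instance, where each fact is kept independently with a rational probability given in the input. Now let $Q$ be self-join-free, and let $\phi$ map its atoms to rationals in $(0,1]$. An atom $A$ is \emph{probabilistic} if $\phi(A)<1$, and \emph{deterministic} otherwise. In $\PQE(Q,\phi)$, the facts of deterministic atoms have probability $1$ and the other probabilities are arbitrary. In \emph{weighted uniform reliability} $\WUR(Q,\phi)$~\cite{AK}, every fact for $A$ has probability $\phi(A)$. Uniform reliability is the case where $\phi$ is constantly $\frac12$.

\paragraph*{Running times.}
The query is fixed, and exponential time bounds omit a factor polynomial in the length of the input. A problem \emph{requires time $2^{\Omega(h(n))}$} if, for some $\epsilon>0$, no deterministic algorithm solves it in time $2^{\epsilon h(n)}$ times a polynomial. The hypothesis \#ETH~\cite{DHM}, which is implied by ETH, states that counting the models of a 3-CNF with $N$ variables requires time $2^{\Omega(N)}$. We use it through the following result.

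\begin{thm}[{\cite[Section~1.4, Theorem~1.2]{Cur}}]\label{thm:is}
Under \#ETH, there is a constant $C$ such that counting the independent sets of a graph with $N$ vertices and at most $CN$ edges requires time $2^{\Omega(N)}$.
\end{thm}

For a graph with signs $\mathrm{sg}(v)\in\{-1,1\}$ on its vertices, the \emph{signed count} is the sum of $\prod_{v\in U}\mathrm{sg}(v)$ over all independent sets $U$.

\begin{lem}\label{lem:signed}
Under \#ETH, computing the signed count of an $N$-vertex graph of maximum degree $3$ requires time $2^{\Omega(N)}$.
\end{lem}

\begin{proof}
In a graph from Theorem~\ref{thm:is}, replace each vertex of degree $d\geq1$ by vertices $v_1,\dots,v_d$, one for each incident edge. Join $v_i$ to $v_{i+1}$ by a path with two inner vertices. Give sign $1$ to $v_1$ and to isolated vertices, and sign $-1$ to all others. Summing over the two inner vertices gives $-1$, $0$ or $1$ when respectively none, one or both of $v_i,v_{i+1}$ are chosen. So either all or none of the $v_i$ are chosen, with weight $(-1)^{d-1}$ in both cases. The new graph has linear size, and its signed count is the original count up to a known sign.
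\end{proof}

\section{Problem Statement and Main Results}\label{sec:result}

We look for the least $w$ such that reliability can be computed in time $2^{O(n^w)}$. For atoms $A$ and $B$, let $\kappa(A,B)$ be the largest number of vertex-disjoint paths from $A$ to $B$ in the primal graph. A variable of $A\cap B$ counts as a path, so $\kappa(A,A)=|A|$. By Menger's theorem, $\kappa(A,B)$ is also the least size of a set of variables meeting all these paths.

\begin{defi}
The \emph{reliability width} of a self-join-free CQ $Q$ under $\phi$ is
\[
w(Q,\phi)=\max_F\Bigl(\ \min_{A,B\in F}\kappa(A,B)-\Bigl|\bigcap_{A\in F}A\Bigr|\ \Bigr),
\]
where $F$ ranges over the nonempty sets of probabilistic atoms. The width is $0$ if there is no probabilistic atom.
\end{defi}

\begin{exa}
Let all atoms be probabilistic. The query
\[
R(x_1,\dots,x_r),\ S(x_1,\dots,x_r,y),\ T(y,z_1,\dots,z_r),\ U(z_1,\dots,z_r)
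\]
has width $1$ for every $r\geq1$. The acyclic query $R(x,x'),S(x,x',y,y'),T(y,y')$ has width $2$. So does every query of arity two whose primal graph has a cycle. For $r\geq2$, the query with one atom for each $r$-subset of $r+1$ variables has width $r$.
\end{exa}

Write $h_1(n)=n$, and $h_k(n)=n^k/\log n$ for $k\geq2$. Our main result is:

\begin{thm}\label{thm:main}
Let $Q$ be a CQ without self-joins, let $\phi$ map its atoms to rationals in $(0,1]$, and let $w=w(Q,\phi)$.
\begin{enumerate}
\item $\PQE(Q,\phi)$, and hence $\WUR(Q,\phi)$, is solvable in time $2^{O(n^w)}$ and polynomial space.
\item If $w\geq1$ and \#ETH holds, then $\WUR(Q,\phi)$ requires time $2^{\Omega(h_w(n))}$.
\end{enumerate}
\end{thm}

\begin{cmt}
For $w=0$, the algorithm runs in polynomial time. When all atoms are probabilistic, this is exactly the hierarchical case. Indeed, a non-hierarchical query has atoms $A,B$ and adjacent variables $x\in A\setminus B$ and $y\in B\setminus A$, so $\kappa(A,B)>|A\cap B|$. Conversely, let $Q$ be hierarchical, and delete the variables common to a set $F$ of atoms. The query remains hierarchical, so each connected component has a variable that occurs in all its atoms. As $F$ no longer has a common variable, some $A,B\in F$ are not joined by any path.
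\end{cmt}

\begin{cor}
Under \#ETH, for every $r\geq3$, counting the sets of edges of a simple $n$-vertex graph that contain no $r$-clique requires time $2^{\Omega(n^2/\log n)}$.
\end{cor}

\begin{proof}
Take $r$ variables and one binary atom for each pair. This query has width $2$. After tagging each constant with the variable for which it is used, an instance becomes an $r$-partite graph whose $r$-cliques are the matches.
\end{proof}

Our second result allows unions, self-joins and constants.

\begin{thm}\label{thm:ucq}
Assume \#ETH. For every UCQ $Q$, exactly one of the following holds.
\begin{enumerate}
\item $\PQE(Q)$ is solvable in polynomial time.
\item $\PQE(Q)$ is solvable in time $2^{O(n)}$ and requires time $2^{\Omega(n)}$.
\item $\PQE(Q)$ requires time $2^{\Omega(n^2/\log n)}$.
\end{enumerate}
\end{thm}

\section{Evaluating Queries of a Given Width}\label{sec:upper}

In this section, we prove the first part of Theorem~\ref{thm:main}. We fix $w$, and compute $\Pr[\neg Q]$ for every query of width at most $w$. The proof is by induction on the number of probabilistic atoms, and then on the number of variables.

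If there is no probabilistic atom, we simply evaluate $Q$. If there is exactly one, then $Q$ is false iff every fact for this atom that is used in some match is absent. Both cases take polynomial time, so assume that there are at least two probabilistic atoms.

\paragraph*{Eliminating a common variable.}
Suppose that $x$ occurs in all probabilistic atoms. The queries $Q[a/x]$, for distinct constants $a$, depend on disjoint sets of uncertain facts. So $\Pr[\neg Q]=\prod_a\Pr[\neg Q[a/x]]$, as in~\cite{DS07}. Deleting $x$ lowers both terms in the definition of the width by one, so the induction applies.

\paragraph*{Cutting at a minimum separator.}
Otherwise, apply the definition of the width to the set of all probabilistic atoms. It yields distinct probabilistic atoms $A,B$ with $\kappa(A,B)\leq w$. Let $X$ be a set of $\kappa(A,B)$ variables that meets all paths from $A$ to $B$. Let $K$ be the set of variables reachable from $A\setminus X$ without meeting $X$. Let $\cL$ consist of $A$ and the atoms that meet $K$, and let $\cR$ consist of the other atoms. Then $B\in\cR$, the variables of $\cL$ lie in $K\cup X$, and those of $\cR$ lie outside $K$.

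Add a new deterministic atom $D(X)$ to $\cL$ and to $\cR$, and call the resulting queries $Q_\cL$ and $Q_\cR$. The new atom turns $X$ into a clique. This is harmless because the separator is minimum:

\begin{lem}
The queries $Q_\cL$ and $Q_\cR$ have width at most $w$.
\end{lem}

\begin{proof}
It suffices to show that $\kappa$ does not increase for any pair of probabilistic atoms. Take $|X|$ disjoint paths from $A$ to $B$ in $Q$. Each contains exactly one variable $x\in X$, and we call it $P_x$. The part of $P_x$ before $x$ lies in $K$, and the part after $x$ avoids $K\cup X$.

Consider disjoint paths between two atoms of $Q_\cL$. As $X$ is a clique there, we can shorten each path so that it uses at most one edge $xy$ inside $X$. Replace that edge by a detour that follows $P_x$ from $x$ to its end, takes an edge inside $B$, and returns to $y$ along $P_y$. The detours are disjoint and their inner vertices are not variables of $Q_\cL$. So we obtain equally many disjoint paths in $Q$. For $Q_\cR$, use detours through $A$.
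\end{proof}

Let $\Omega$ be the set of the $n^{|X|}$ valuations of $X$. For $E\subseteq\Omega$, let $p_\cL(E)$ and $p_\cR(E)$ be the probabilities that $Q_\cL$ and $Q_\cR$ are false when $D$ is interpreted by $E$. Both queries have fewer probabilistic atoms than $Q$, so we can compute these values by induction. Let $\cV\subseteq\Omega$ be the random set of valuations that extend to a match of $\cL$. Then $\Pr[\cV\subseteq E']=p_\cL(\Omega\setminus E')$. As $Q$ is self-join-free, $\cV$ is independent of the facts for $\cR$. By inclusion--exclusion,
\[
\Pr[\neg Q]=\sum_{E\subseteq\Omega}\Pr[\cV=E]\,p_\cR(E)
=\sum_{E'\subseteq E\subseteq\Omega}(-1)^{|E\setminus E'|}\,p_\cL(\Omega\setminus E')\,p_\cR(E).
\]
This sum has at most $3^{n^w}$ terms, which can be computed one at a time. The depth of the recursion depends only on $Q$, so the claimed time and space bounds follow.

\section{Defining the Main Reduction}\label{sec:reduction}

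This section and the next two prove the second part of Theorem~\ref{thm:main}. Fix $Q$ and $\phi$ of width $k\geq1$. The proof has three steps. In this section, we use $\WUR(Q,\phi)$ to evaluate a weighted sum over graphs whose vertices are $k$-tuples of constants. In Section~\ref{sec:routing}, we show that every graph of bounded degree has a small subdivision of this form. In Section~\ref{sec:interp}, we recover the signed count by interpolation.

\begin{defi}
An \emph{$(s,c)$-graph} is a simple bipartite graph whose left and right sides are subsets of two copies of $S^k$, where $|S|=s$. It comes with $c$ maps of the form
\[
\pi_r(i_1,\dots,i_k)=(\pi_{r,1}(i_1),\dots,\pi_{r,k}(i_k)),
\]
where each $\pi_{r,j}$ is a permutation of $S$. Every edge is given one label $r$, and joins some left vertex $i$ to the right vertex $\pi_r(i)$.
\end{defi}

We index $2\times2$ matrices by $\{0,1\}$. Given a matrix $M$ and diagonal matrices $D_L,D_R$, define for every bipartite graph $G$:
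\[
Z(G)=\sum_{\xi:V(G)\to\{0,1\}}\ \prod_{u\text{ left}}D_L(\xi_u,\xi_u)\prod_{v\text{ right}}D_R(\xi_v,\xi_v)\prod_{(u,v)\in E(G)}M(\xi_u,\xi_v).
\]

\begin{prop}\label{prop:spin}
There are rational matrices $M,D_L,D_R$ with the following properties. The entries of $M$ and the diagonal entries of $D_L,D_R$ are positive, $M$ is invertible, and $M(1,y)\leq M(0,y)$ for both $y$. For every $(s,c)$-graph $G$, we can compute $Z(G)$ with $2^{O(cs^{k-1})}$ calls to $\WUR(Q,\phi)$ on instances with $O(cs)$ elements, spending polynomial time per call.
\end{prop}

\paragraph*{Simplifying the query.}
We may delete any variable from the query, because an instance can give it the same value in all facts. Call \emph{$k$-family} a nonempty set $F$ of probabilistic atoms that has no common variable and satisfies $\kappa(A,B)\geq k$ for all $A,B\in F$. We obtain a $k$-family by taking a set that attains the width and deleting its common variables. Among all ways to delete variables and then choose a $k$-family $F$, minimize the number of remaining variables, then $|F|$, and then the total size of the atoms of $F$. From now on, $Q$ denotes the resulting query.

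\begin{lem}\label{lem:minimal}
We have $|F|\geq2$, and the following hold for every $A\in F$.
\begin{enumerate}
\item[(a)] No other atom of $F$ contains $A$.
\item[(b)] The variables outside $A$ induce a nonempty connected subgraph of the primal graph, and every variable of $A$ has a neighbor among them.
\item[(c)] Every probabilistic atom $B\subseteq A$ with $|B|\geq k$ has the same variables as $A$.
\end{enumerate}
\end{lem}

\begin{proof}
The atoms of $F$ are nonempty, so $|F|\geq2$. By minimality of $|F|$, for each $A\in F$ there is a variable $z_A\notin A$ that occurs in all other atoms of $F$. This proves~(a), since $z_B\in A\setminus B$ for $B\neq A$.

For~(b), let $K$ be the component of $z_A$ after removing $A$ from the primal graph, and let $A'\subseteq A$ be the set of neighbors of $K$. All other atoms of $F$ lie in $K\cup A'$. A path between two of them can leave and reenter $K\cup A'$ only through the clique $A'$, so it can be shortened to stay inside. A path from one of them to $A$ can be stopped at its first vertex in $A$, which lies in $A'$. Hence $F$ remains a $k$-family when we delete the variables outside $K\cup A'$. By minimality there are no such variables, which proves~(b).

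For~(c), let $A''\in F$. Any set of fewer than $k$ variables misses some variable of $B$ and some path from $A$ to $A''$. As $A$ is a clique, it misses a path from $B$ to $A''$. So replacing $A$ by $B$ gives a $k$-family, and minimality implies $|B|=|A|$.
\end{proof}

\paragraph*{Building the skeleton.}
Write $F=\{A_0,\dots,A_{m-1}\}$, with indices read modulo $m$. Let $v$ be the number of variables, and let $\ell=2mv+1$. A \emph{copy} of $Q$ is an instance with one element per variable and one fact per atom. The \emph{chain} $\Lambda$ consists of copies $C_1,\dots,C_\ell$, where $C_t$ and $C_{t+1}$ are glued along their elements for the variables of $A_t$. This set of elements is the \emph{inner joint} $a_t$. The \emph{end joints} $a_0$ and $a_\ell$ consist of the elements for $A_0$ in $C_1$, and for $A_\ell$ in $C_\ell$. As $F$ has no common variable, an element lies in fewer than $m$ consecutive joints. In particular, no copy meets both end joints.

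The \emph{skeleton} $\Theta$ consists of $c$ chains $\Lambda_1,\dots,\Lambda_c$, in which all joints $a_0$ are identified and all joints $a_\ell$ are identified.

\begin{lem}\label{lem:skeleton}
The only matches of $Q$ in $\Theta$ are its $c\ell$ copies. A set of elements that lies in two distinct copies lies in a joint of each of them. No joint is contained in another.
\end{lem}

\begin{proof}
Let $\cT$ be the graph whose nodes are the copies and the joints, where each copy is adjacent to its two joints. Its cycles have length $4\ell$, so every ball of radius $4mv$ in $\cT$ induces a tree. The \emph{support} of an element is the set of nodes that contain it. It is connected and has diameter at most $4m$. If it includes a joint, then it includes all adjacent copies.

If two nodes contain the same nonempty set of elements, then the supports of these elements are subtrees of one such ball. So all nodes on the path between the two also contain the set. This proves the second assertion, and the third follows by Lemma~\ref{lem:minimal}(a).

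Now consider a match, and let $S_x$ be the support of the image of the variable $x$. Adjacent variables have intersecting supports. The primal graph is connected by Lemma~\ref{lem:minimal}(b), so all the $S_x$ are subtrees of one ball of radius $4mv$. We work in this tree.

Suppose that $S_x\cap S_y=\emptyset$, and let $a$ be the first node outside $S_x$ on the path from $S_x$ to $S_y$. Then $a$ is a joint, and its atom $A$ does not contain $x$. Also $a\notin S_y$, since otherwise the preceding copy would be in both supports. So $a$ separates $S_x$ from $S_y$. The supports of all variables outside $A$ avoid $a$. By Lemma~\ref{lem:minimal}(b), they all lie on the same side of $a$ as $S_x$. By the same lemma, $y$ is one of these variables or is adjacent to one. So $S_y$ also lies on that side, a contradiction.

The subtrees $S_x$ thus intersect pairwise, and so they have a common node. This node contains an element for every variable. It is therefore a copy, and the match is that copy.
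\end{proof}

\paragraph*{Adding lanes.}
If we remove fewer than $k$ elements from $\Lambda$, then every copy still has a path between its two joints. As joints are cliques, a path from $a_0$ to $a_\ell$ remains. By Menger's theorem, the primal graph of $\Lambda$ has $k$ disjoint paths $P_1,\dots,P_k$ from $a_0$ to $a_\ell$, which we call \emph{lanes}. We choose them to meet the end joints only in their first and last elements, and we use the same lanes in all chains. Every lane meets every joint.

Let $G$ be an $(s,c)$-graph. For $i\in S^k$ and an element $u$ of $\Lambda_r$, define
\[
\nu_{r,i}(u)=
\begin{cases}
(u,\pi_{r,j}(i_j)) & \text{if $u$ is the last element of $P_j$,}\\
(u,i_j) & \text{if $u$ is another element of $P_j$,}\\
(u,*) & \text{if $u$ is on no lane.}
\end{cases}
\]
The instance $I_G$ is the union of the instances $\nu_{r,i}(\Lambda_r)$ over all edges of $G$, where $r$ is the label of the edge and $i$ is its left endpoint. It has $O(cs)$ elements. The image of $a_0$ depends only on the left endpoint of the edge, and the image of $a_\ell$ only on its right endpoint.

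\begin{clm}\label{clm:matches}
The matches of $Q$ in $I_G$ are exactly the $\nu_{r,i}(C)$, where $(r,i)$ describes an edge of $G$ and $C$ is a copy in $\Lambda_r$.
\end{clm}

\begin{proof}
These are clearly matches. Conversely, dropping the second components turns a match in $I_G$ into a match in $\Theta$. By Lemma~\ref{lem:skeleton}, this is a copy $C$ in some chain $\Lambda_r$. Each fact of $I_G$ that projects to a fact $\psi$ of $C$ has the form $\nu_{r,i}(\psi)$ for some $i\in S^k$. This holds even if it was created for another label $r'$, because then $\psi$ lies in an end joint, where each $\nu_{r',i'}$ agrees with some $\nu_{r,i}$.

Hence the match gives the value $*$ to the elements outside the lanes. It gives equal values to any two elements of $P_j$ that share a fact of $C$, once we undo $\pi_{r,j}$ on the last element. Now $P_j\cap C$ is nonempty and connected in the primal graph of $C$: when a lane leaves $C$ and returns, it does so through the same joint, which is a clique. So the match agrees with $\nu_{r,i}$ on $C$, for a single $i$.

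Finally, $C$ has an inner joint. The fact on this joint belongs to no other chain, by Lemma~\ref{lem:skeleton}, and it meets every lane. Its image under $\nu_{r,i}$ can therefore only have been created by an edge with label $r$ and left endpoint $i$.
\end{proof}

\paragraph*{Computing the probability.}
Call a fact of $\Theta$ \emph{thick} if it meets all $k$ lanes of its chain, and \emph{thin} otherwise. We use the same words for its images in $I_G$. There are only $O(cs^{k-1})$ thin facts in $I_G$, so we can afford to make them certain. Indeed, if a fact has probability $p>0$, then
\[
\Pr[\neg Q\mid\text{it is present}]=\frac{\Pr[\neg Q]-(1-p)\Pr[\neg Q\mid\text{it is absent}]}{p},
\]
and conditioning on its absence amounts to deleting it. We apply this identity to all thin facts in turn. With $2^{O(cs^{k-1})}$ oracle calls on subinstances of $I_G$, we obtain the probability that $Q$ is false given that all thin facts are present. It remains to show that this probability is $Z(G)$.

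Consider a thick fact of $\Theta$ for a probabilistic atom. If it lies in a joint, then it contains all elements of that joint by Lemma~\ref{lem:minimal}(c). It then lies in no other joint, and belongs exactly to the copies adjacent to this one. If it lies in no joint, then it belongs to a single copy. Moreover, the image of a thick fact determines the vertex of $G$ that created it if the fact lies in an end joint, and it determines the edge otherwise.

We can thus partition the uncertain facts into groups, and introduce for each group a Boolean variable stating that all its facts are present. There is a variable $X_u$ for each non-isolated vertex $u$. For each edge $e$, there is a variable $X_{e,t}$ for each inner joint $a_t$, and a variable $Y_{e,t}$ for the remaining facts of each copy $C_t$. These variables are independent. A variable for the joint $a_t$ is true with a fixed probability $p_t\in(0,1)$, and $Y_{e,t}$ is true with a fixed probability $\sigma_t\in(0,1]$. For $e=(u,u')$, put $X_{e,0}=X_u$ and $X_{e,\ell}=X_{u'}$. By Claim~\ref{clm:matches}, the query holds iff
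\begin{equation}\label{eq:lineage}
\bigvee_{e\in E(G)}\ \bigvee_{t=1}^{\ell}\ X_{e,t-1}\wedge Y_{e,t}\wedge X_{e,t}.
\end{equation}
Define
\[
D_t=\begin{pmatrix}1-p_t&0\\0&p_t\end{pmatrix},\qquad
N_t=\begin{pmatrix}1&1\\1&1-\sigma_t\end{pmatrix},\qquad
M=N_1D_1N_2\cdots D_{\ell-1}N_\ell,
\]
and let $D_L=D_0$ and $D_R=D_\ell$. Then $M(x,y)$ is the probability that no term for $e$ is true, given $X_{e,0}=x$ and $X_{e,\ell}=y$. So \eqref{eq:lineage} is false with probability $Z(G)$. The entries of $M$ are positive, because the variables of all inner joints may be false. We have $M(1,y)\leq M(0,y)$ by monotonicity. Finally, $M$ is invertible because $\det N_t=-\sigma_t\neq0$. This proves Proposition~\ref{prop:spin}.

\section{Routing Graphs of Bounded Degree}\label{sec:routing}

The \emph{$\tau$-subdivision} of a multigraph replaces each edge by a path of length $\tau$. Our second step is the following lemma, where the hidden constants depend on $k$ and $\Delta$.

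\begin{lem}\label{lem:routing}
For every $\Delta$ there is a constant $c$ with the following property. For every $N\geq2$, there are $s$ with $h_k(s)=O(N)$ and an even $\tau=O(\log N)$ such that the $\tau$-subdivision of every loopless multigraph with at most $N$ vertices and maximum degree at most $\Delta$ is an $(s,c)$-graph, with the original vertices on the left. This presentation can be computed in polynomial time.
\end{lem}

We use the rearrangeability of Bene\v{s} networks~\cite{Ben}, in the following form. Let $D$ be an affine space over $\FF_2$ whose direction space has the basis $e_1,\dots,e_d$. Let $v_1,\dots,v_\tau$ be a sequence of vectors that has $e_1,\dots,e_d,e_d,\dots,e_1$ as a subsequence. Then, for every permutation $\rho$ of $D$, we can find in polynomial time permutations $\mathrm{id}=\rho_0,\rho_1,\dots,\rho_\tau=\rho$ of $D$ such that $\rho_t(x)-\rho_{t-1}(x)\in\{0,v_t\}$ for all $x$ and $t$.

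\begin{proof}[Proof of Lemma~\ref{lem:routing}]
For $k=1$, take $\tau=2$. The subdivision has $O(N)$ vertices and is a union of $O(\Delta)$ matchings, each of which extends to a permutation.

Let $k\geq2$. We will pack all layers of a Bene\v{s} network into $S^k$, using a constant number of maps. For an integer $b\geq2$, let $\FF$ be the smallest field of characteristic two with more than $b+1$ elements. Its dimension over $\FF_2$ is at most $b$. Let $\gamma$ generate its multiplicative group, so that $\gamma^0,\dots,\gamma^b$ are distinct. Let $U=\FF_2^b\times\FF$, and let $\alpha$ be the linear bijection of $U$ that rotates the first component by one position and multiplies the second by $\gamma$. It acts on $U^k$ coordinatewise.

The \emph{level} of a point of $U^k$ is the sum of its $k$ components in $\FF$. Applying $\alpha$ multiplies the level by $\gamma$. Let $D$ be the set of points of level $1$, and let $W$ be its direction space, the set of points of level $0$. Choose the least $b$ with $|D|\geq N$. Then $b=O(\log N)$ and $|D|=O(N)$, so $|U|^k=|D|\cdot|\FF|=O(N\log N)$.

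Define $\delta_1,\dots,\delta_{2k-1}\in W$ as follows. For $j\leq k$, the only nonzero component of $\delta_j$ is a unit vector of $\FF_2^b$ in coordinate $j$. For $j<k$, the only nonzero components of $\delta_{k+j}$ are the element $1\in\FF$ in coordinates $j$ and $k$. The vectors $\alpha^{-r}\delta_j$ with $1\leq r\leq b$ span $W$.

A \emph{round} for $\delta$ consists of $2b$ steps, during which a counter moves from $0$ up to $b$ and back to $0$. A step between the counter values $r-1$ and $r$ is assigned the vector $\alpha^{-r}\delta$. We perform rounds for $\delta_1,\dots,\delta_{2k-1}$, and then for the same vectors in reverse order. This makes $\tau=4b(2k-1)$ steps. Let $v_t$ be the vector of step $t$, and let $\eta_t$ be the counter value after it. The sequence $v_1,\dots,v_\tau$ is a palindrome whose first half spans $W$, so rearrangeability applies.

Place the vertices of the multigraph in $D$, and partition its edges into at most $2\Delta$ matchings. For each matching, let $\rho$ exchange the endpoints of its edges, and compute $\rho_0,\dots,\rho_\tau$. Route each edge from one of its endpoints $x$ through the points $y_t=\alpha^{\eta_t}\rho_t(x)$. Then $y_0=x$ and $y_\tau=\rho(x)$. Each step applies one of the coordinatewise bijections
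\[
y\mapsto\alpha y,\qquad y\mapsto\alpha y+\delta_j,\qquad y\mapsto\alpha^{-1}y,\qquad y\mapsto\alpha^{-1}(y+\delta_j).
\]

To make the routes disjoint, we add a tag from a cyclic group $\mathbb{Z}_H$ of constant size. Let $S=\mathbb{Z}_H\times U$, and write the same tag in all $k$ coordinates of a point. The original vertices have tag $0$. For $0<t<\tau$, the point $y_t$ has a nonzero tag that encodes the matching and the number $\lceil t/b\rceil$. The tag and the level $\gamma^{\eta_t}$ determine the matching and $t$, and the point then determines $x$. So the routes are internally disjoint. Put $y_t$ on the left when $t$ is even, and on the right otherwise. As maps $\pi_r$, take the displayed bijections and their inverses, combined with all translations of the tag. Their number is constant. Finally, $s^k=O(N\log N)$, so $h_k(s)=O(N)$.
\end{proof}

\section{Recovering the Count by Interpolation}\label{sec:interp}

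We now present the third step. Let $G$ be a signed graph with $N$ vertices and maximum degree $3$. Its signed count is the value at $x_v=\mathrm{sg}(v)$ and $y_e=0$ of the polynomial
\[
P(x,y)=\sum_{U\subseteq V(G)}\ \prod_{v\in U}x_v\prod_{e\in E(G),\ e\subseteq U}y_e.
\]

\paragraph*{Evaluating the polynomial.}
Fix a constant $g$, to be chosen later. For integers $a_e,b_v\in\{0,\dots,g\}$, replace each edge $e$ by $a_e$ parallel edges, and attach $b_v$ new leaves to each vertex $v$. The resulting multigraph has at most $(g+1)N$ vertices and degree at most $4g$. Take $c$, $s$ and $\tau$ from Lemma~\ref{lem:routing} for these two bounds, and let $G_{a,b}$ be the $\tau$-subdivision. In $Z(G_{a,b})$, summing over the inner vertices of a subdivided edge produces the matrix
\[
K=MD_RM^{\top}\,\bigl(D_LMD_RM^{\top}\bigr)^{\tau/2-1}.
\]
It is symmetric and invertible, and its entries are positive. Its row $1$ is entrywise at most its row $0$, and the two rows differ. Define
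\[
\lambda=\frac{D_L(1,1)}{D_L(0,0)},\qquad
u=\frac{K_{01}}{K_{00}},\qquad
\theta=\frac{K_{00}K_{11}}{K_{01}^2},\qquad
\beta=\frac{K_{10}+\lambda K_{11}}{K_{00}+\lambda K_{01}}.
\]
These numbers are positive, with $\theta\neq1$ and $\beta<1$. We have $K(\xi,\xi')=K_{00}\,u^{\xi+\xi'}\theta^{\xi\xi'}$, and a leaf multiplies the relative weight of $\xi_v=1$ by $\beta$. So, up to a known positive factor, $Z(G_{a,b})$ is the value of $P$ at
\[
x_v=\lambda u^{d_v}\beta^{b_v},\qquad y_e=\theta^{a_e},\qquad\text{where } d_v=\sum_{e\ni v}a_e.
\]

\paragraph*{Interpolating in blocks.}
We apply block interpolation~\cite{Cur} twice. First, fix $a$. Partition the vertices into at most $N/g+2(3g+1)$ blocks of size at most $g$, so that $d_v$ and $\mathrm{sg}(v)$ are constant on each block. Substitute $x_v=\lambda u^{d_v}z_B$ for the vertices $v$ of each block $B$. The resulting polynomial has degree at most $g$ in each $z_B$. By letting $b$ be constant on each block, we can evaluate it on the grid where each $z_B$ ranges over the distinct values $\beta^0,\dots,\beta^g$. This determines the polynomial, and in particular the value of $P$ at $x_v=\mathrm{sg}(v)$ and $y_e=\theta^{a_e}$.

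Second, partition the edges into at most $\lceil 3N/(2g)\rceil$ blocks of size at most $g$, and use one variable for the $y_e$ of each block. By letting $a$ be constant on each block, we obtain the values on the grid given by $\theta^0,\dots,\theta^g$. Interpolating again gives the value at $y=0$, which is the signed count.

\paragraph*{Bounding the running time.}
Suppose that $\WUR(Q,\phi)$ is solvable in time $2^{\epsilon h_k(n)}$ for every $\epsilon>0$, and let $\delta>0$. We have used $(g+1)^{5N/(2g)+O(g)}$ evaluations of $Z$, and interpolation takes time polynomial in this number and in $N$. Choose $g$ so large that both are $O(2^{\delta N})$. By Proposition~\ref{prop:spin}, each evaluation makes $2^{O(cs^{k-1})}=2^{o(N)}$ oracle calls. Each call has $h_k(n)\leq C_gN$, for a constant $C_g$. Choosing $\epsilon=\delta/C_g$, we compute the signed count in time $O(2^{3\delta N})$. As $\delta$ is arbitrary, this contradicts Lemma~\ref{lem:signed}, and Theorem~\ref{thm:main} is proved.

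\medskip
The construction also gives an unconditional bound for knowledge compilation. A \emph{DNNF} is a Boolean circuit with negations only at the inputs, in which the arguments of each conjunction have disjoint sets of variables.

\begin{cor}
Let $Q$ be a CQ without self-joins with $w=w(Q,\phi)\geq1$. For infinitely many $n$, there is an instance with at most $n$ elements such that every DNNF recognizing its worlds that violate $Q$ has size $2^{\Omega(h_w(n))}$.
\end{cor}

\begin{proof}
Apply Lemma~\ref{lem:routing} to a cubic expander with $N$ vertices, whose treewidth is $\Omega(N)$, and build the instance of Section~\ref{sec:reduction}. Fix all facts to be present, except one in the group of each $X$-variable. Up to negating the inputs, the negation of~\eqref{eq:lineage} becomes the monotone 2-CNF of a subdivision of the expander. These operations do not enlarge a DNNF. By~\cite[Corollary~8.5]{ACMS}, a monotone CNF of bounded arity and degree and of treewidth $t$ requires DNNFs of size $2^{\Omega(t)}$.
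\end{proof}

\section{Queries with Self-Joins}\label{sec:ucq}

In this section, we prove Theorem~\ref{thm:ucq}, and we assume \#ETH throughout. We first rewrite the query so that its minimal models have no cut element. We then show that either its arity can be lowered, or it is hard on instances of bounded degree. Finally, we compress these instances to a small domain.

\paragraph*{Sorted queries.}
We need a class of queries that is closed under our rewritings. A \emph{sorted instance} consists of finitely many elements, each with a sort from a fixed finite set, and of facts in which no element is repeated. Subinstances may omit facts and elements, whereas worlds omit only facts. Homomorphisms preserve sorts and facts. A \emph{sorted query} is a class of sorted instances, its \emph{models}, that is closed under homomorphisms and whose minimal models (under taking subinstances) have at most $q$ elements, for some constant $q\geq1$. Its \emph{arity} is the largest arity in its schema. It is \emph{connected} if it has no nullary relation and its minimal models have nonempty connected primal graphs.

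Every UCQ can be treated as a sorted query with one sort. For this, rewrite each fact over a new relation symbol that records the old symbol, the positions of the query constants, and the equalities among the other positions. Its arguments are the remaining distinct elements, in order of first occurrence. This is a bijection on facts, and it changes $n$ by at most a constant.

For a sorted query $Q$, let $f(I)=1$ if $I$ is not a model, and $f(I)=0$ otherwise. We may give each fact two arbitrary rational \emph{weights}, for its absence and its presence, and ask for the weighted sum of $f$ over the worlds. This reduces to polynomially many calls to $\PQE(Q)$ on the same facts. Indeed, if we add $z$ to all weights, then the sum is a polynomial in $z$, and for large $z$ it is a known multiple of a probability.

\paragraph*{Defining the algebra of gadgets.}
Fix a tuple of sorts, possibly empty. A \emph{gadget} is a sorted instance with a \emph{hub}, that is, a tuple of distinct elements of these sorts. The product $ab$ of two gadgets is their disjoint union with the hubs identified. Gadgets $a$ and $b$ have the same \emph{type} if $f(as)=f(bs)$ for all gadgets $s$. The type of a gadget is determined by its subgadgets with at most $q$ elements outside the hub, so the types form a finite commutative monoid $L$. It is idempotent, because $aa$ and $a$ are homomorphically equivalent. We fix a representative gadget for each type.

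Write $a\leq t$ if $at=t$. This is a partial order on $L$, and $[ab\leq t]=[a\leq t][b\leq t]$, where brackets denote truth values. The map $a\mapsto([a\leq t])_{t\in L}$ has a unitriangular matrix, so it extends to an isomorphism of algebras from $\QQ[L]$ to $\QQ^L$. Let $e_t$ be the preimage of the unit vector for $t$, which is an integer combination of types. Extend $f$ linearly, and let $\mu_t=f(e_t)$. Then
\begin{equation}\label{eq:idem}
\sum_{t\in L}e_t=1,\qquad a\,e_t=[a\leq t]\,e_t,\qquad f(a\,e_t)=\mu_t\,[a\leq t].
\end{equation}
We write $T$ for the set of types $t$ with $\mu_t\neq0$. Their gadgets are not models, since $\mu_t=f(te_t)$.

\begin{lem}\label{lem:connected}
For every sorted query $Q$, there are finitely many connected sorted queries over the non-nullary relations of $Q$ such that $\PQE(Q)$ reduces to their $\PQE$ problems jointly, and each of these reduces to $\PQE(Q)$. The reductions take polynomial time and add $O(1)$ elements.
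\end{lem}

\begin{proof}
There are finitely many choices for the nullary facts, and each gives a special case of $Q$. So assume that there is no nullary relation, and use the empty hub. For $t\in T$, let $Q_t$ have as models the instances $I\not\leq t$. If $I$ maps to $I'$, then $I\leq I'$, so $Q_t$ is closed under homomorphisms. An instance has the same type as the product of its subinstances with at most $q$ elements, so $Q_t$ is a sorted query. Its non-models include the empty instance and are closed under disjoint unions, so it is connected. By~\eqref{eq:idem}, we have $f(I)=\sum_{t\in T}\mu_t[I\leq t]$ and $[I\leq t]=f(Ie_t)/\mu_t$. Taking expectations gives both reductions.
\end{proof}

Now let $Q$ be connected, and let $J$ be an instance with several disjoint nonempty hubs. A \emph{coloring} $\chi$ assigns to each hub a type from the set $T$ for its sorts. Let $Je_\chi$ be the result of attaching $e_{\chi(v)}$ at every hub $v$, and define
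\[
\hat f(J,\chi)=f(Je_\chi)\Big/\prod_v\mu_{\chi(v)}.
\]
By~\eqref{eq:idem}, attaching a gadget $a$ at the hub $v$ multiplies $\hat f(J,\chi)$ by $[a\leq\chi(v)]$. Attaching $e_t$ with $\mu_t=0$ gives the value zero, so we also have
\begin{equation}\label{eq:expand}
f(J)=\sum_\chi\Bigl(\prod_v\mu_{\chi(v)}\Bigr)\hat f(J,\chi).
\end{equation}
Two hubs are \emph{far apart} if their distance exceeds $2q$ in the primal graph, after making every hub a clique.

\begin{lem}\label{lem:local}
Let $Q$ be connected.
\begin{enumerate}
\item[(a)] The function $\hat f$ is multiplicative over disjoint unions.
\item[(b)] Suppose that $J$ has exactly two hubs, which are far apart. Let $a$ and $b$ be $J$ seen as a gadget at each of them. Then $\hat f(J,(t,t'))=[a\leq t][b\leq t']$.
\item[(c)] Identifying two hubs that are far apart and have the same color does not change $\hat f$.
\end{enumerate}
\end{lem}

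\begin{proof}
Part~(a) holds because $f$ is multiplicative. For~(b), attach gadgets $s$ and $s'$ at the two hubs. A minimal model is connected and has at most $q$ elements, so it cannot meet both gadgets. Hence the value of $f$ is $f(as)f(bs')$, and we conclude by linearity and~\eqref{eq:idem}.

For~(c), by linearity we can replace the combinations at all other hubs by single gadgets, and treat these as part of $J$. This does not bring the two hubs closer. Let $J^\circ$ be the gadget obtained by identifying them, and let $s$ be any gadget. We claim that $f(J^\circ s)=f(abs)$. Indeed, $abs$ maps to $J^\circ s$. Conversely, a minimal model in $J^\circ s$ either avoids the hub, and then lies in $J$ or in $s$, or it lies within distance $q$ of the hub. In both cases it embeds in $abs$. Therefore $f(J^\circ e_t)/\mu_t=[a\leq t][b\leq t]$, which is the value in~(b).
\end{proof}

\paragraph*{Removing cut elements.}
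Call a connected query \emph{biconnected} if all its relations have arity at least two, and every minimal model has a fact and remains connected when one vertex is removed from its primal graph. Coloring the elements makes a query biconnected. The main point is that the signed sum $\hat f$ turns out to be a Boolean query.

\begin{lem}\label{lem:biconnected}
Let $Q$ be connected, with all relations of arity at least two. There is a biconnected query $Q'$ over the same relations such that $\PQE(Q)$ and $\PQE(Q')$ reduce to each other in time $2^{O(n)}$, by calls on instances with $O(n)$ elements.
\end{lem}

\begin{proof}
Let every single element be a hub. Consider an instance $I$ and a finite family of homomorphisms $h_i:I_i\to I$. Assume that every set of at most $q$ elements of $I$ lies in an induced subinstance whose inclusion map belongs to the family. We claim that, for every coloring $\chi$,
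\begin{equation}\label{eq:product}
\hat f(I,\chi)=\prod_i\hat f(I_i,\chi\circ h_i).
\end{equation}

Let $p$ be a prime that divides none of the nonzero $\mu_t$. Take the free group with one generator $\gamma_{i,x}$ for each $i$ and each element $x$ of $I_i$. Every nontrivial element of a free group survives in some finite quotient that is a $p$-group~\cite{Iwa}. So there is such a quotient $\Gamma$ in which all nontrivial reduced words of length at most $4q$ survive. Define an instance $\tilde I$ on the pairs $(v,\gamma)$, where $v$ is an element of $I$ and $\gamma\in\Gamma$. For each $i$ and $\gamma$, it contains the image of $I_i$ under $x\mapsto(h_i(x),\gamma\gamma_{i,x})$, which we call a \emph{part}. Give $(v,\gamma)$ the sort and the color of $v$.

The incidence multigraph of parts and elements has no cycle of length at most $4q$, since such a cycle would spell a nontrivial reduced word that vanishes in $\Gamma$. So $\tilde I$ is obtained from the disjoint union of its parts by repeatedly identifying elements that are far apart. By Lemma~\ref{lem:local},
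\begin{equation}\label{eq:cover}
f(\tilde Ie_\chi)=\Bigl(\prod_v\mu_{\chi(v)}\prod_i\hat f(I_i,\chi\circ h_i)\Bigr)^{|\Gamma|}.
\end{equation}

Now expand the left-hand side as an integer combination of terms, one for each way to attach a representative gadget to every element of $\tilde I$. The group $\Gamma$ acts on $\tilde I$ by left multiplication, and it permutes the terms while preserving their values. Modulo $p$, only the fixed terms remain. These attach the same gadget $s_v$ at all elements $(v,\gamma)$. The resulting instance maps to $I$ with the gadgets $s_v$ attached. Conversely, by our assumption on the family, every minimal model in the latter instance embeds in the former. So the two have the same value of $f$. The coefficient of a fixed term is the $|\Gamma|$-th power of the corresponding coefficient in $f(Ie_\chi)$. By Fermat's little theorem, $f(\tilde Ie_\chi)\equiv f(Ie_\chi)\pmod p$. Together with~\eqref{eq:cover}, this shows that \eqref{eq:product} holds modulo $p$. It does so for infinitely many primes, so it is an equality.

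Apply~\eqref{eq:product} to the identity of $I$ together with any homomorphism $h:I'\to I$. We get $\hat f(I,\chi)=\hat f(I,\chi)\hat f(I',\chi\circ h)$. When $h$ is also the identity, this shows that $\hat f$ takes only the values $0$ and $1$. Let $Q'$ have the colors as sorts, and as models the pairs $(I,\chi)$ with $\hat f(I,\chi)=0$. The same equality shows that $Q'$ is closed under homomorphisms. Applying~\eqref{eq:product} to the induced subinstances with at most $q$ elements shows that it is a sorted query.

Instances without facts have $\hat f=1$. By Lemma~\ref{lem:local}(a) and~(c), a union of two non-models that share at most one element is a non-model. So $Q'$ is biconnected. The two reductions follow by taking expectations in~\eqref{eq:expand} and in the definition of $\hat f$.
\end{proof}

\paragraph*{Lowering the arity.}
Let $Q$ be connected. Take infinitely many elements of each sort, and all facts over them. Join two facts if they lie in a common minimal model. We call $Q$ \emph{rooted} if, in each connected component of this graph, all facts have a common element.

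For a sort $\sigma$, consider the instances in which one given element of sort $\sigma$ occurs in every fact. Delete this element, and record its position in the relation symbols. On these instances, $Q$ becomes a sorted query $Q^\sigma$ of smaller arity.

\begin{lem}\label{lem:rooted}
Each $\PQE(Q^\sigma)$ is a special case of $\PQE(Q)$. If $Q$ is rooted, then $\PQE(Q)$ reduces in polynomial time to the problems $\PQE(Q^\sigma)$, without adding elements.
\end{lem}

\begin{proof}
The first assertion holds by definition. For the second, list the minimal models contained in the input. If one of them has no fact, then the answer is $1$. Otherwise, group the facts into the components that these models connect. The probability of $\neg Q$ is the product of its probabilities on the groups, and the facts of each group have a common element.
\end{proof}

\paragraph*{Showing hardness on instances of bounded degree.}
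We now treat the remaining case.

\begin{lem}\label{lem:hard}
If $Q$ is connected and not rooted, then $\PQE(Q)$ requires time $2^{\Omega(n)}$, even on instances whose primal graph has bounded degree.
\end{lem}

\begin{proof}
We build a link whose two ends are correlated, and we then make each hub behave as a Boolean variable.

\emph{Building a link.} As $Q$ is not rooted, there are facts $\psi_0,\dots,\psi_j=\psi_0$ with no common element, and minimal models $H_1,\dots,H_j$ such that $H_i$ contains $\psi_{i-1}$ and $\psi_i$. Repeat this closed walk many times. Take a disjoint copy of each model along it, and glue consecutive copies on the elements of their shared fact $\psi_i$. Call the result $W$, and call its end facts $\psi$ and $\psi'$. Each element lies in at most $j$ consecutive copies. So, with enough repetitions, the tuples of $\psi$ and $\psi'$ are far apart, and we take them as hubs. No single element of $W$ is a model, since each lies in a minimal model that has a fact.

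Let $\Phi$ be the probability of $\neg Q$ on $W$, seen as a multilinear polynomial in the probabilities of the facts. Setting the variables of $\psi$ and $\psi'$ to $0$ or $1$ gives a $2\times2$ matrix of polynomials. Suppose that its determinant is identically zero. By unique factorization, $\Phi=\Phi_1\Phi_2$, where $\Phi_1$ does not involve $\psi'$ and $\Phi_2$ does not involve $\psi$. By multilinearity, the two factors have disjoint variables. Each minimal model in $W$ makes one factor vanish, so all its facts are variables of that factor. This is impossible, because the copies of the $H_i$ connect $\psi$ to $\psi'$.

Let $Y=W\setminus\{\psi,\psi'\}$, and fix rational probabilities in $(0,1)$ for its facts such that the determinant is nonzero. For $t,t'\in T$, let $M(t,t')$ be the expectation of $\hat f(Y',(t,t'))$ over the worlds $Y'$ of $Y$. By Lemma~\ref{lem:local}(b), this is a probability. It is positive, because the world without facts has the unit type at both hubs. By~\eqref{eq:expand}, our $2\times2$ matrix is a product of three matrices with $M$ in the middle. So $M$ has rank at least two.

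Given a bipartite graph of maximum degree $3$, create one hub per vertex and one copy of $Y$ per edge. By~\eqref{eq:expand} and Lemma~\ref{lem:local}, the probability of $\neg Q$ is
\begin{equation}\label{eq:hubs}
\sum_\chi\ \prod_v\mu_{\chi(v)}\prod_{(u,v)}M(\chi(u),\chi(v)).
\end{equation}

\emph{Making the hubs Boolean.} Attaching a gadget with weighted facts at the hub $v$ multiplies each term of~\eqref{eq:hubs} by $\omega(\chi(v))$, where $\omega(t)$ is the total weight of the worlds of the gadget that are $\leq t$. Call such a function $\omega$ a \emph{bias}. Products of biases are biases. Choose a bias $\omega$ whose support $S\subseteq T$ is minimal, subject to the rows $M(t,\cdot)$ for $t\in S$ not being all proportional.

Pick $t\not\leq t'$ in $S$, and add the facts of the representative of $t$ one at a time, starting from its bare elements. At the start, the gadget has the unit type. Let $a'$ be the last gadget that is below all members of $S$, and let $a$ be the next one. Let $S_1$ consist of the members of $S$ above $a$, and let $S_0=S\setminus S_1$. Both sets are nonempty. Make the facts of $a'$ certain, and give the extra fact of $a$ the weights $z_0$ for absence and $z_1-z_0$ for presence. This bias equals $z_0$ on $S_0$ and $z_1$ on $S_1$, for any $z_0,z_1\in\QQ$. In particular, $S_0$ and $S_1$ are supports of biases. By minimality, $M(t,\cdot)=\lambda_tm_i$ for all $t\in S_i$, where $\lambda_t>0$ and where $m_0,m_1$ are positive vectors that are not proportional.

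At a left hub of degree $d$, apply the bias just built, the bias $\omega$, and a further bias $\omega'$. The hub then acts as a Boolean variable, whose value $i$ has row $m_i$ and weight
\[
z_i\sum_{t\in S_i}\mu_t\,\lambda_t^d\,\omega(t)\,\omega'(t).
\]
Let $\omega'$ come from the product of the representatives of all $t\in S$, with indeterminate probabilities. Each of the two sums is a nonzero polynomial: if we keep exactly the facts of the representative of a maximal $t\in S_i$, then a single term remains. Choose rational probabilities that make both sums nonzero. By adjusting $z_0$ and $z_1$, we can give the hub any two weights.

Now repeat the argument for the right hubs, using the columns of the matrix with rows $m_0,m_1$. All hubs become Boolean variables with arbitrary weights, and the edges carry a positive invertible $2\times2$ matrix $B$.

\emph{Computing the signed count.} Take a signed graph $G$ as in Lemma~\ref{lem:signed}, and subdivide each edge by a right vertex with weights $(B_{11}^2,-B_{10}^2)$. Summing over this vertex gives the symmetric matrix with entries
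\[
K_{11}=0,\qquad K_{01}=B_{10}B_{11}\det B\neq0,\qquad K_{00}=(B_{00}B_{11})^2-(B_{01}B_{10})^2\neq0.
\]
Give each original vertex $v$ the weights $\bigl(1,\ \mathrm{sg}(v)(K_{00}/K_{01})^{\deg v}\bigr)$. The total is then $K_{00}^{|E(G)|}$ times the signed count. The instance has $O(N)$ elements and bounded degree.
\end{proof}

\paragraph*{Compressing the domain.}
For biconnected queries, the same hardness can be obtained on a much smaller domain.

\begin{lem}\label{lem:compress}
If $Q$ is biconnected and not rooted, then $\PQE(Q)$ requires time $2^{\Omega(n^2/\log n)}$.
\end{lem}

\begin{proof}
Call \emph{apex} of an instance an element that occurs in all its facts.

Suppose first that some minimal model $H'$ has no apex. Among the minimal models that map to $H'$, choose $H$ minimal in the homomorphism preorder. It maps onto $H'$, so it has no apex either. Let $Q_H$ be the self-join-free CQ with one variable per element of $H$ and one probabilistic atom per fact. By biconnectivity, $\kappa\geq2$ for all pairs of its atoms, so it has width at least two.

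We reduce from $Q_H$ by the usual argument on cores (see, e.g.,~\cite{Gro}). In an instance for $Q_H$, tag each constant with the variable for which it is used, and restore the relation symbols and sorts of $H$. This is a bijection on facts, and the tags map every world $J$ to $H$. If $J$ has a match of $Q_H$, then it is a model of $Q$. Conversely, if $J$ is a model, then $H$ maps to $J$ by the choice of $H$. The composite map from $H$ to $H$ is an automorphism, because $H$ is a minimal model. Precomposing with its inverse gives a map that respects the tags, that is, a match of $Q_H$. We conclude by Theorem~\ref{thm:main}.

Suppose now that every minimal model has an apex. Let $I$ be an instance from Lemma~\ref{lem:hard}, with $N$ elements and degree at most $\Delta$. Its primal graph has a proper coloring with $O(\sqrt N)$ colors in which distinct edges receive distinct pairs of colors~\cite{LM}. We can find one greedily. When coloring $v$, exclude the colors already used $\lceil\sqrt N\rceil$ times, the colors within distance two of $v$, and the colors already adjacent somewhere to the color of a neighbor of $v$. This excludes $O(\Delta^2\sqrt N)$ colors.

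Merge the elements that have the same color and sort. This yields an instance with $O(\sqrt N)$ elements. Facts have arity at least two, so distinct facts remain distinct, and we keep their probabilities. Every world of $I$ maps to the corresponding merged world. Conversely, let $H$ be a minimal model in a merged world, with apex $z$. If two facts of $H$ share an element $x\neq z$, then they use the same preimages of $z$ and $x$, because a pair of colors determines an edge. As $H$ remains connected without $z$, all its facts use the same preimage of $z$, and hence of every element. So $H$ embeds in the original world. The reliability is therefore unchanged, and Lemma~\ref{lem:hard} gives the lower bound $2^{\Omega(n^2)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ucq}]
We prove two dichotomies for sorted queries, each by induction on the arity.

First, $\PQE(Q)$ takes polynomial time or requires time $2^{\Omega(n)}$. This is clear for arity zero. By Lemma~\ref{lem:connected}, it suffices to treat connected queries. If $Q$ is rooted, we use Lemma~\ref{lem:rooted} and the induction hypothesis. Otherwise, we use Lemma~\ref{lem:hard}.

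Second, $\PQE(Q)$ is solvable in time $2^{O(n)}$ or requires time $2^{\Omega(n^2/\log n)}$. This is clear for arity at most one. Both bounds transfer along reductions that take time $2^{O(n)}$ and make calls on $O(n)$ elements. We can enumerate the choices of unary facts and record them in the sorts, and conversely we can express the new sorts by certain unary facts. So we may assume that there is no unary relation. By Lemmas~\ref{lem:connected} and~\ref{lem:biconnected}, it then suffices to treat biconnected queries. If $Q$ is rooted, we use Lemma~\ref{lem:rooted} and the induction hypothesis. Otherwise, we use Lemma~\ref{lem:compress}.

Together, the two dichotomies give the three cases, which are mutually exclusive.
\end{proof}

\section{Concluding Remarks}\label{sec:conc}

Under \#ETH, the intractable CQs without self-joins form an infinite hierarchy. The level of a query is its reliability width, and it is the same for uniform probabilities as for arbitrary ones. For UCQs with arbitrary probabilities, we have established the first two gaps of such a hierarchy.

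Two questions remain. The first is whether the factor $\log n$ between our upper and lower bounds can be removed when $w\geq2$. It comes from the length of the routes in Section~\ref{sec:routing}. The second is whether every UCQ has an integer exponent. Our proof stops at the second gap, in part because Lemma~\ref{lem:biconnected} attaches a gadget to every element. Doing the same for every pair of elements would square the size of the domain.

\end{document}
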